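\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\df}{\operatorname{def}}

\title{On the Weighted Sum Capacity of the Discrete Memoryless Interference Channel with One-Sided Weak Interference: A Sharp Threshold for Computability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The threshold for computability of the weighted sum capacity of discrete memoryless Z-interference channels with weak interference is determined. Let $C_\lambda$ be the largest achievable value of $\lambda R_1+R_2$, where user 1 suffers the interference. For $\lambda\le1$, the converse of Zhu and Chen gives a single-letter formula. We prove that for every rational $\lambda>1$, no algorithm approximates $C_\lambda$ to within any fixed number of bits over all finite alphabets. This holds even when the channel is deterministic and the link of user 2 is noiseless. The proof forces nearly optimal codes to arrange the channel uses into a graph with prescribed neighborhoods, and then applies the undecidability of subgroup tests. The same impossibility follows for channels with mixed interference. Finally, if the Markov chain defining weak interference is relaxed to the mutual information condition considered by Zhu and Chen, no algorithm approximates even the sum capacity.
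\end{abstract}

\section{Introduction}
In the two-user interference channel, each receiver must recover its own message from an output that may depend on both inputs. The capacity region of the discrete memoryless interference channel (DMIC) is known under strong interference \cite{CE}, for a deterministic class \cite{EC}, and for some degraded and one-sided classes \cite{Benzel,LU,LG}. In each case it equals the Han--Kobayashi region \cite{HK}.

Zhu and Chen \cite{ZC,ZC2} defined the discrete memoryless Z-interference channel (DMZIC) with weak interference as the counterpart of the weak Gaussian Z channel. They proved that treating interference as noise achieves its sum capacity, and they gave an outer bound for the rest of the capacity region. They also asked whether their sum capacity formula holds when the Markov chain in the definition is replaced by a mutual information inequality. Nair, Xia and Yazdanpanah \cite{NXY} then studied the subclass in which the interference-free link is noiseless. They showed that treating interference as noise maximizes $\lambda R_1+R_2$ for $\lambda\le1$. They also found examples, with weights from $2$ to $100$, in which two-letter coding beats the Han--Kobayashi region. These results leave room for a better single-letter or finite-letter formula.

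Several interference problems have recently been shown to admit no such formula. Wydaeghe \cite{W} constructs Gaussian interference channels with many users whose sum capacities are noncomputable. His introduction also reports a theorem of Peng, that the sum capacity of a general one-sided DMIC cannot be approximated to within one bit, and an example of a deterministic two-user channel with noncomputable sum capacity. All of these results concern the sum capacity. They cannot extend to the DMZIC with weak interference, whose sum capacity is single-letter.

This paper shows that the converse of Zhu and Chen already reaches the last weight that any algorithm can handle on their class. For every rational $\lambda>1$, however close to one, the weighted sum capacity cannot be approximated. This remains true for channels of the form
\begin{equation}\label{clean}
Y_1=\Psi(X_1,X_2),\qquad Y_2=X_2,
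\end{equation}
where the table of the function $\Psi$, on arbitrary finite alphabets, is the input to the algorithm. The source of undecidability is the theorem on subgroup tests of Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}. Our contribution is the channel, together with a converse that extracts a graph from an arbitrary nearly optimal code.

Section~\ref{pre} gives the model, the result that we reduce from, and two probabilistic lemmas. Section~\ref{main} proves the threshold theorem. Section~\ref{other} treats mixed interference and the mutual information condition, and Section~\ref{end} concludes.

\section{Preliminaries}\label{pre}
\subsection{Discrete Memoryless Z-Interference Channels}
A DMZIC has finite alphabets and transition probabilities $p(y_1|x_1x_2)$ and $p(y_2|x_2)$. The messages are independent and uniform, and the average error probabilities must vanish. Logarithms are to base two. We write $C_\lambda$ for the maximum of $\lambda R_1+R_2$ over the capacity region.

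\begin{definition}[\cite{ZC}]
A DMZIC has \emph{weak interference} if $p(y_1y_2|x_1x_2)=p(y_2|x_2)p'(y_1|x_1y_2)$ for some $p'$, so that $X_2-(X_1,Y_2)-Y_1$ is a Markov chain.
\end{definition}

Every channel of the form (\ref{clean}) has weak interference. By Fano's inequality,
\begin{equation}\label{fano}
C_\lambda\le\sup_n\ \max_{p(x_1^n)p(x_2^n)}\frac1n\left[\lambda I(X_1^n;Y_1^n)+I(X_2^n;Y_2^n)\right].
\end{equation}
If $X_1^n$ is independent of $(Q,X_2^n)$, the Han--Kobayashi scheme on blocks of length $n$ achieves, on any DMZIC, all pairs with
\begin{equation}\label{hk}
\begin{gathered}
nR_1\le I(X_1^n;Y_1^n|Q),\qquad nR_2\le I(X_2^n;Y_2^n),\\
n(R_1+R_2)\le I(X_1^nQ;Y_1^n)+I(X_2^n;Y_2^n|Q).
\end{gathered}
\end{equation}

\subsection{Existing Results for Subgroup Tests}
Let a finitely generated free group act on a nonempty finite set. A \emph{challenge} passes or fails a point according to which words in a given finite list fix that point. A \emph{subgroup test} is a rational probability distribution on finitely many challenges. Its \emph{sofic value} is the supremum, over all finite actions, of the probability that a uniform point passes a random challenge. We use the following result.

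\begin{theorem}[{\cite[Theorems 7.3 and 7.4]{BCLV}, \cite{BCV}}]\label{sofic}
From a Turing machine one can compute a subgroup test and a rational $\delta_0>0$ such that the sofic value is $1$ if the machine halts, and at most $1-\delta_0$ otherwise.
\end{theorem}

We need a version for colored graphs. Other consequences of this theorem for graphs of bounded degree appear in \cite{LTV}.

\begin{definition}
Let $[q]$ be a set of colors. A \emph{pattern} $\kappa$ is a graph on a subset of $[q]$, with a root adjacent to all other vertices, in which every non-root vertex has a non-root neighbor. A vertex of a vertex-colored graph \emph{conforms} to $\kappa$ if it has the root color, the coloring maps its closed neighborhood bijectively onto the vertices of $\kappa$, and every edge of $\kappa$ comes from an edge of the graph. It conforms \emph{exactly} if this bijection is a graph isomorphism.
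\end{definition}

\begin{lemma}\label{graphs}
From a Turing machine one can compute $q\ge3$, a set $\K$ of patterns and a rational $\delta>0$ with the following properties.
\begin{enumerate}
\item If the machine halts, then for every $\eta>0$ there is a finite colored graph in which each vertex conforms exactly to a pattern, and this pattern is in $\K$ for all but a fraction $\eta$ of the vertices.
\item Otherwise, in every finite colored graph of maximum degree at most $q$, at least a fraction $\delta$ of the vertices conform to no pattern in $\K$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take the test of Theorem~\ref{sofic}, and call a point accepted if it passes every challenge of positive probability. Add one generator that the test ignores, and write actions on the right. Let $B$ be a ball of radius at least two in the enlarged free group that contains all words of the test.

A color is a map $c:B\to[|B|^2]$, and its \emph{name} is $c(1)$. Let $\K$ consist of the patterns, with root $c$, that satisfy three conditions:
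\begin{itemize}
\item a point fixed by exactly those $w\in B$ with $c(w)=c(1)$ would be accepted;
\item the vertices have distinct names, and these names form the set $c(B)$;
\item if $c_w$ is the vertex named $c(w)$, $\sigma$ is a generator or its inverse, and $w,w\sigma\in B$, then $c_w(\sigma)=c(w\sigma)$, and $c_w,c_{w\sigma}$ are equal or adjacent.
\end{itemize}

Suppose that the machine halts. Take an action with at most a fraction $\eta$ of rejected points, form three copies, and let the new generator rotate the copies. Join $x$ to each $xw\ne x$, $w\in B$. Every orbit has at least three points and the radius is at least two, so every edge lies in a triangle. Name the points greedily so that distinct points with a common neighbor have different names; $|B|^2$ names suffice. Color $x$ by the map $w\mapsto\text{name}(xw)$. Each point conforms exactly to a pattern, which lies in $\K$ if the point is accepted.

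Now take any colored graph of maximum degree at most $q$. Suppose that $x$ has color $c$ and conforms to a pattern in $\K$. Let $x[w]$ be the vertex named $c(w)$ in its closed neighborhood. If $x[w]$ also conforms and $w\sigma\in B$, the third condition gives $x[w][\sigma]=x[w\sigma]$. In particular, $x\mapsto x[\sigma]$ and $x\mapsto x[\sigma^{-1}]$ are mutually inverse partial bijections of the conforming vertices. Extend them to permutations of all vertices. In the resulting action, if $x$ and all its neighbors conform, induction gives $xw=x[w]$ for all $w\in B$, so $x$ is accepted. The second claim follows with $\delta=\delta_0/(q+1)$.
\end{IEEEproof}

\subsection{Useful Properties of Random Bits}
Fix $q$ and a rational $\lambda>1$. For a large integer $k$, put
\[
s=4^{-k^2},\qquad L=s^{-3},\qquad \epsilon=k^{-1/4}.
\]
Throughout, the constants in $O(\cdot)$ and the meaning of ``large $k$'' can be computed from $q$ and $\lambda$. They depend on nothing else.

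Let $\pi$ be the law of $q$ independent Bernoulli$(s)$ bits, and let $d_{\rm TV}$ denote total variation distance. For a random string $S$ of $N'$ bits, put $\df(S)=1-H(S)/N'$. The first lemma produces random bits that neither transmitter can bias without giving up much entropy. It is a variant of the probabilistic construction of two-source extractors by Chor and Goldreich \cite{CG}.

\begin{lemma}\label{coins}
One can compute $N\ge L^2$ and functions
\[
\phi_c:\{0,1\}^{(q+L)N}\times\{0,1\}^{qN}\to\{0,1\},\qquad c\in[q],
\]
with the following property. Let the random tuple $x=(x_c)_{c}$ be independent of $t=(t_c)_{c}$, and put $Z=(\phi_c(x_c,t_c))_c$. Let $x_c',t_c'$ be substrings of $x_c,t_c$ at fixed locations, each of at least $N$ bits. Then
\[
\E\, d_{\rm TV}(P_{Z|t},\pi)\le\frac1L+2\sum_c\left[\df(x_c')+\df(t_c')\right].
\]
\end{lemma}
\begin{IEEEproof}
Choose all function values independently as Bernoulli$(s)$ bits. Consider a list of $N^2$ tuples $x$, any two of which differ in every component, and a similar list of tuples $t$. The $N^4$ resulting values of $Z$ are independent with law $\pi$.

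For each listed $t$, take the distance from $\pi$ of the empirical law of $Z$ over the listed $x$. Each distance is a maximum over subsets of $\{0,1\}^q$. For a fixed choice of these subsets, Hoeffding's inequality bounds the probability that the average deviation exceeds $1/(2L)$ by $\exp(-N^4/(2L^2))$. The logarithm of the number of choices of lists and subsets grows only as $N^3$. Hence, for large $N$, some functions make the average distance at most $1/(2L)$ for all such lists. They can be found by exhaustive search.

Call a value of a substring $S$ of length $N'$ heavy if its probability exceeds $2^{-N'/2}$. If the heavy values have total probability $p$, then $H(S)\le1+N'-pN'/2$, so $p\le2\df(S)+2/N$. In each of the $2q$ substrings, replace a heavy value by fresh uniform bits. This changes $\E\,d_{\rm TV}(P_{Z|t},\pi)$ by at most the sum of the probabilities $p$. Afterwards, no value of a component has probability above $2^{1-N/2}$.

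Draw $N^2$ independent samples of each modified tuple. They form lists of the above kind except with probability $qN^42^{1-N/2}$. By convexity of $d_{\rm TV}$, the expected distance for the modified tuples is at most $1/(2L)+qN^42^{1-N/2}$. The claim follows for large $N$.
\end{IEEEproof}

A random set has \emph{density} $s$ if it contains each element independently with probability $s$. For a set $U$, let $U_\rho$ retain each element of $U$ with probability $\rho$, using fresh independent randomness.

The second lemma is the step that works for every $\lambda>1$. It uses Finner's inequality \cite{Finner} in the following form. If $f_1,\ldots,f_h\in[0,1]$ are functions of independent variables, and each variable is read by at most $l$ of them, then $\E\prod_j f_j\le\prod_j(\E f_j)^{1/l}$. Part 3 of the lemma is a statement of Friedgut--Kalai--Naor type \cite{FKN}.

\begin{lemma}\label{slot}
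Let $U$ be a subset of density $s$ of a finite set, and let $f$ be a nondecreasing set function with values in $[0,1]$. Let $g\in\{0,1\}$ be jointly distributed with $U$, with $\E g=1-(1-s)^d$ for some $d\in\{0,1,2\}$. Put
\[
\bar f=\int_0^1\E f(U_\rho)\,d\rho,\qquad
J=\int_0^1\E\left[(\lambda g-\lambda+1)f(U_\rho)\right]d\rho .
\]
For large $k$ the following hold.
\begin{enumerate}
\item $J\le(d/2+O(1/k))s$ and $(\lambda-1)\bar f\le2\lambda s-J$.
\item If $J\ge(d/2-\epsilon^2)s$, then $\E[gf(U_{1/2})]=(d/2+O(\epsilon))s$ and $\E[(1-g)f(U_{1/2})]=O(\epsilon s)$.
\item If in addition $d=1$, then $\Pr\{g\ne\one[u\in U]\}=O(\epsilon s)$ for some element $u$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The bound on $\bar f$ follows from $\E g\le2s$. We may assume $J\ge-s$, since otherwise nothing remains to prove. Then $\bar f=O(s)$.

Using fresh randomness, write $U$ as the union of $k$ independent sets of density $s'$, where $(1-s')^k=1-s$. For $1\le l<k$, the union of $l$ of them is distributed, given $(U,g)$, as $U_{\rho_l}$, where
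\[
\rho_l=\frac{1-(1-s')^l}{s}\in\left[\frac lk,\ 1-\frac1{2k}\right].
\]
Let $f_1,\ldots,f_k$ be the values of $f$ on the $k$ unions of $l$ cyclically consecutive sets. By monotonicity, $\E f_j\le\bar f/(1-\rho_l)=O(ks)$. Therefore
\[
\E\Big(\sum_jf_j-l\Big)^+
\stackrel{(a)}{\le}\sum_{|A|=l+1}\E\prod_{j\in A}f_j
\stackrel{(b)}{\le}2^k\big(O(ks)\big)^{1+1/k}
\stackrel{(c)}{=}O(s/k).
\]
The pointwise inequality behind $(a)$ holds for values in $\{0,1\}$. It extends to $[0,1]$ because its left side is convex and its right side is multilinear. Step $(b)$ is Finner's inequality, and $(c)$ uses $s^{1/k}=4^{-k}$.

Thus the nondecreasing function $\psi(\rho)=\E[gf(U_\rho)]/s$ satisfies $\psi(l/k)\le\psi(\rho_l)\le dl/k+O(1/k)$. Since also $\psi(1)\le d$,
\begin{equation}\label{psi}
\psi(\rho)\le\rho d+O(1/k),\qquad 0\le\rho\le1 .
\end{equation}
Part 1 now follows from
\[
J=s\int_0^1\psi(\rho)\,d\rho-(\lambda-1)\int_0^1\E[(1-g)f(U_\rho)]\,d\rho .
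\]
Under the hypothesis of part 2, the last integral is $O(\epsilon^2s)$, and the slack in (\ref{psi}) has integral $O(\epsilon^2)$. Part 2 follows from monotonicity in $\rho$, using $\psi(1/2)\ge\epsilon^{-1}\int_{1/2-\epsilon}^{1/2}\psi$ for the lower bound.

For part 3, expand $\E[g|U]$ in the orthogonal products of the variables $\one[u\in U]-s$. Its squared norm is at most $s$. Its part of degree one is
\[
g_1=\sum_u\alpha_u(\one[u\in U]-s),\qquad
\alpha_u=\E[g|u\in U]-\E[g|u\notin U]\in[-2s,1].
\]
The squared correlation of $\one[u\in U]$ and $\one[u\in U_{1/2}]$ is $(1-s)/(2-s)\le1/2$. Conditioning on $U_{1/2}$ therefore multiplies the squared norm of the part of degree $h$ by at most $2^{-h}$. By part 2 and the Cauchy--Schwarz inequality,
\[
\Big(\frac12-O(\epsilon)\Big)s\le\frac{(\E[gf(U_{1/2})])^2}{\E f(U_{1/2})}
\le\E\big(\E[g|U_{1/2}]\big)^2\le s^2+\frac12\E g_1^2+\frac14(s-\E g_1^2).
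\]
Hence $\E[gg_1]=\E g_1^2\ge(1-O(\epsilon))s$. H\"older's inequality gives
\[
(\E[gg_1])^4\le s^3\,\E g_1^4\le s^3\Big(s\sum_u\alpha_u^4+3s^2\Big),
\]
so $\sum_u\alpha_u^4\ge1-O(\epsilon)$. Since $\sum_u\alpha_u^2\le1/(1-s)$ and $\alpha_u\ge-2s$, some $u$ has $\E[g|u\in U]\ge\alpha_u\ge1-O(\epsilon)$. Together with $\E g=s$, this proves part 3.
\end{IEEEproof}

\section{The DMZIC with Weak Interference}\label{main}
\subsection{The Weighted Sum Capacity}
\begin{theorem}\label{threshold}
\begin{enumerate}
\item For $0\le\lambda\le1$, every DMZIC with weak interference has
\[
C_\lambda=\max_{p(x_1)p(x_2)}\{\lambda I(X_1;Y_1)+I(X_2;Y_2)\}.
\]
\item For every rational $\lambda>1$ and every $c_0>0$, there is no algorithm that takes the table of a function $\Psi$ on finite alphabets and returns the value $C_\lambda$ of the channel (\ref{clean}) to within $c_0$ bits.
\end{enumerate}
\end{theorem}

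Part 1 is implicit in \cite{ZC}, and appears for $Y_2=X_2$ in \cite{NXY}. Indeed, the converse in \cite{ZC} shows that
\begin{align*}
I(X_1^n;Y_1^n)&\le\sum_i\left[I(X_{1i};Y_{1i})+I(Y_2^{i-1};Y_{2i})\right],\\
I(X_2^n;Y_2^n)&=\sum_i\left[I(X_{2i};Y_{2i})-I(Y_2^{i-1};Y_{2i})\right].
\end{align*}
Substitution in (\ref{fano}) gives the upper bound, and treating interference as noise attains it.

The rest of this section proves part 2. For a channel (\ref{clean}) with independent inputs, the expression in (\ref{fano}) is
\begin{equation}\label{phi}
\Phi:=\lambda I(X_1^n;Y_1^n)+H(X_2^n)
=H(Y_1^n)+H(X_2^n|X_1^nY_1^n)+(\lambda-1)I(X_1^n;Y_1^n).
\end{equation}

\textit{Remark 1:} If the letters of $X_1^n$ are independent, no code of user 2 beats the single-letter Han--Kobayashi region. To see this, put $Q_i=(X_1^{i-1},X_2^{i-1},Y_{1,i+1}^n)$, so that $X_{1i}$ is independent of $(Q_i,X_{2i})$. The chain rule bounds (\ref{phi}) by the sum over $i$ of
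\[
H(Y_{1i})+H(X_{2i}|X_{1i}Y_{1i}Q_i)+(\lambda-1)I(X_{1i};Y_{1i}|Q_i),
\]
and each term is attained in (\ref{hk}) with $n=1$. A hard channel must therefore reward memory in the input of user 1 that is matched to the code of user 2.

\subsection{The Channel}
Take $q,\K,\delta$ from Lemma~\ref{graphs}, and $N,\phi_c$ from Lemma~\ref{coins}. If $\K$ is empty, the machine does not halt, so assume that it is nonempty.

A \emph{label} is a set $T$ of two or three colors. Assign distinct powers of two $m_T\ge1$ to the labels, and let $m=\sum_Tm_T$, chosen so that $m=O(1)$. A label is \emph{active} in a pattern $\kappa$ if it is a clique of $\kappa$ containing the root. Put
\[
\mu_\kappa=\frac12\sum_{T\text{ active}}m_T(|T|-1)\le m,\qquad
P_\kappa=(m-\mu_\kappa)s^2L,\qquad \ell=q^2N+mL .
\]
The inputs are $X_1=(x,M)$ and $X_2=(\kappa,t,b,e)$, where:
\begin{itemize}
\item $x=(x_c)_{c\in[q]}$, and each $x_c$ has $q$ blocks of $N$ bits followed by a \emph{tail} of $LN$ bits;
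\item $t=(t_c)_{c\in[q]}$, and each $t_c$ has $q$ blocks of $N$ bits;
\item $b=(b_T)_T$ has one \emph{slot} of $m_TL$ bits for each label $T$;
\item $\kappa\in\K$, the string $M$ has $\ell$ bits, and the padding $e$ has $P_\kappa$ bits.
\end{itemize}
Let $a$ be the root color of $\kappa$. The channel computes the \emph{coins} $Z_c=\phi_c(x_c,t_c)$, and we call $Z_a$ the root coin. Slot $T$ is \emph{released} if $T$ is active, $Z_a=1$, and $Z_c=1$ for some $c\in T\setminus\{a\}$. Let $b^\circ$ be $b$ with the released slots set to zero.

Let $V$ consist of block $a$ of every $x_c$ and the tail of $x_a$. Let $V'$ consist of block $a$ of every $t_c$. The outputs are
\begin{equation}\label{channel}
Y_1=\big(V,\ V',\ Z_a,\ (1-Z_a)b,\ M\oplus(t,b^\circ)\big),\qquad Y_2=X_2 .
\end{equation}
The target rates are the integers
\[
r_1=(q+L)N+\ell,\qquad r_2=qN+(1-s+s^2)mL .
\]

Receiver 1 usually sees $b$ and can cancel it from the last component. When $Z_a=1$, the slots are hidden, and those not released must be inferred from other channel uses. A parity check across several uses permits this unless a second member of the check is hidden too. The users gain by releasing a slot on exactly that event. To do so, they must make $Z_c$ equal to the root coin of another use, which becomes the neighbor of color $c$.

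Over $n$ uses, called \emph{positions}, we write $a_i$ for the root color at position $i$ and $(i,T)$ for a slot. We let $U=\{i:Z_{i,a_i}=1\}$, and we let $F$ be the set of released slots. A set of positions also stands for the set of all its slots, so $F\subseteq U$.

\subsection{Achievability}
\begin{proposition}\label{yes}
If the machine halts, then $(r_1,r_2-O(1))$ is in the capacity region of (\ref{channel}).
\end{proposition}
\begin{IEEEproof}
Take a graph on $[n]$ from part 1 of Lemma~\ref{graphs}, and let $\kappa_i$ be the pattern of vertex $i$. For the moment, allow patterns outside $\K$ as inputs to (\ref{channel}). Let $i(c)$ be the vertex of color $c$ in the closed neighborhood of $i$, if there is one.

Draw independent uniform blocks $\alpha_{i,c},\beta_{i,c}$ and tails $\gamma_i$. For a vertex $u$ of color $c$, let $x^{(u)}$ have $\alpha_{u(a),c}$ as block $a$, or zeros if $u(a)$ does not exist, and let its tail be $\gamma_u$. Set $x_{i,c}=x^{(i(c))}$. If $i(c)$ does not exist, let $x_{i,c}$ have $\alpha_{i,c}$ as block $a_i$ and zeros elsewhere. Build $t_{i,c}$ from the $\beta$'s in the same way, without tails. Take $M^n,b^n,e^n$ independent and uniform.

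Then $V_i=((\alpha_{i,c})_c,\gamma_i)$ and $V_i'=(\beta_{i,c})_c$. Thus $(V^n,V'^n)$ is uniform and determines $(x^n,t^n)$. Moreover, $Z_{i,c}=\one[i(c)\in U]$ whenever $i(c)$ exists. By Lemma~\ref{coins}, the law of $Z_i=(Z_{i,c})_c$ is within $s^3$ of $\pi$.

Each edge or triangle $K$ of the graph has a label $T(K)$, its set of colors. The sets $\{(i,T(K)):i\in K\}$ partition the active slots. Let $Q$ consist of $t^n$, the inactive slots, and the sums $\bigoplus_{i\in K}b_{i,T(K)}$ for all $K$.

If an active slot in $U$ is not released, the other vertices of its clique are outside $U$. The slot can then be computed from $(Q,Y_1^n)$. Hence $(Q,Y_1^n)$ determines every $b_i^\circ$, and so it determines $X_1^n$. This gives $I(X_1^n;Y_1^n|Q)=nr_1$. Also $H(X_2^n)\ge n(qN+mL)\ge nr_2$. For the sum rate,
\begin{align*}
&I(X_1^nQ;Y_1^n)+H(X_2^n|Q)=H(Y_1^n)+H(X_2^n|X_1^nQY_1^n)\\
&\quad\stackrel{(a)}{=}n(r_1+qN)+mL(n-\E|U|)+\sum_iP_{\kappa_i}+L\sum_Km_{T(K)}\E(|U\cap K|-1)^+\\
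&\quad\stackrel{(b)}{=}n(r_1+r_2)+O(n).
\end{align*}
Step $(a)$ holds because the hidden slots of each clique are uniform subject to their known sum. Step $(b)$ uses $\E|U|=n(s+O(s^3))$, together with
\[
\E(|U\cap K|-1)^+=\binom{|K|}2s^2+O(s^3),\qquad
\sum_Km_{T(K)}\binom{|K|}2=\sum_i\mu_{\kappa_i}.
\]
Finally, replace $X_{2i}$ by a fixed legal letter whenever $\kappa_i\notin\K$. Each information term in (\ref{hk}) falls by at most $\eta n$ times the logarithm of an output alphabet size, and these sizes do not depend on $\eta$. Let $\eta\to0$.
\end{IEEEproof}

\subsection{Converse}
For an arbitrary joint law of the slots and a set $S$ of slots, define
\begin{equation}\label{nu}
\nu(S)=H(b_S|b_{S^c})/L .
\end{equation}
For $v=(i,T)$ write $m_v=m_T$. If $v\notin S$, the increment $\nu(S\cup v)-\nu(S)$ equals $H(b_v|b_{(S\cup v)^c})/L$. It lies in $[0,m_v]$ and is nondecreasing in $S$; that is, $\nu$ is supermodular. The next lemma recovers a graph from $\nu$.

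\begin{lemma}\label{rigid}
Fix patterns $\kappa_1,\ldots,\kappa_n$ and a function (\ref{nu}). Let $(Z_{i,c})$ be any random bits such that the root coins are independent and each $Z_i$ has law $\pi$. Define $U$ and $F$ from them. Suppose that $k$ is large and
\begin{equation}\label{near}
\E[\lambda\nu(F)-(\lambda-1)\nu(U)]\ge s^2\sum_i\mu_{\kappa_i}-\frac{s^2n}k .
\end{equation}
Then there is a graph on $[n]$ of maximum degree at most $q$, with $i$ colored $a_i$, in which all but $O(n/\sqrt k)$ vertices $i$ conform to $\kappa_i$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: Most slots are nearly optimal.}
For each label, fix an ordering of the labels that begins with it. Take any one of these orderings. For a slot $v$ at position $i$, let $A_v$ be the set of earlier slots at $i$. For $S\subseteq[n]\setminus i$, put
\[
f_v(S)=\big[\nu(S\cup A_v\cup v)-\nu(S\cup A_v)\big]/m_v .
\]
This function is nondecreasing with values in $[0,1]$.

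Order the positions by independent uniform times $\tau_i\in[0,1]$. By telescoping, $\nu(U)$ is the sum of $m_vf_v(\{u\in U:\tau_u<\tau_i\})$ over the slots $v=(i,T)$ of $U$. By supermodularity, $\nu(F)$ is at most the same sum restricted to $F$.

Given $i\in U$, apply Lemma~\ref{slot} to $U\setminus i$, $f_v$ and $g_v=\one[v\in F]$. Here $d_v=|T|-1$ for an active slot, and $d_v=0$ otherwise. Write $J_v$ and $\bar f_v$ for the resulting quantities. The left side of (\ref{near}) is at most $s\sum_vm_vJ_v$. Let $D_v\ge0$ be the slack in the bound $J_v\le(d_v/2+O(1/k))s$. Then
\begin{equation}\label{deficit}
\sum_vD_v=O(sn/k),\qquad \bar f_v=O(s+D_v).
\end{equation}
Call a position \emph{good} if $D_v\le\epsilon^2s$ for all its slots and all the chosen orderings. By (\ref{deficit}), only $O(n/\sqrt k)$ positions are bad.

\emph{Step 2: Good positions point to other positions.}
Let $i$ be good, and let $c$ be a non-root color of $\kappa_i$. Apply part 3 of Lemma~\ref{slot} to the slot with label $\{a_i,c\}$. It gives a position $i(c)\ne i$ with
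\[
\Pr\{Z_{i,c}\ne\one[i(c)\in U]\mid i\in U\}=O(\epsilon s).
\]
We say that $i$ \emph{points} to $i(c)$. Different colors give different positions, since two different non-root coins are both one with conditional probability only $s^2$.

For an active slot $v=(i,T)$, let $\Gamma_v=\{i(c):c\in T\setminus\{a_i\}\}$. For an inactive slot, let $\Gamma_v=\emptyset$. Given $i\in U$, we have $g_v=\one[U\cap\Gamma_v\ne\emptyset]$ except with probability $O(\epsilon s)$. Let $W\subseteq[n]\setminus i$ have density $s/2$. Part 2 of Lemma~\ref{slot} gives $\E f_v(W\setminus\Gamma_v)=O(\epsilon s)$, and also
\[
\Big(\frac{d_v}2-O(\epsilon)\Big)s\le\E f_v(W)\le\E f_v(W\setminus\Gamma_v)+\frac s2\sum_{u\in\Gamma_v}\E f_v(W\cup u).
\]
For $u\notin\Gamma_v\cup\{i\}$, conditioning on $u\in W$ gives $\E f_v(W\setminus\Gamma_v)\ge\frac s2(\E f_v(W\cup u)-s)$. Since $|\Gamma_v|=d_v$, these bounds imply, for each chosen ordering and every $u\ne i$,
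\begin{equation}\label{point}
\E f_v(W)=O(s),\qquad \E f_v(W\cup u)=\one[u\in\Gamma_v]+O(\epsilon).
\end{equation}

\emph{Step 3: Few good positions point to bad ones.}
Fix one ordering and a position $u$, and let $n_u$ be the number of good positions pointing to $u$. For $S\subseteq[n]\setminus u$ of density $\rho s$, put $G(\rho)=\E[\nu(S\cup u)-\nu(S)]$. Differentiation gives
\[
G'(\rho)=s\sum_{i\ne u}\E\big[\nu(S_i\cup i\cup u)-\nu(S_i\cup i)-\nu(S_i\cup u)+\nu(S_i)\big],
\]
where $S_i=S\setminus i$. The term for $i$ equals $\sum_{v\text{ at }i}m_v\E[f_v(S_i\cup u)-f_v(S_i)]$, a sum of nonnegative terms.

Suppose that $i$ is good and points to $u$, and that $1/2\le\rho\le3/4$. Then the term for $i$ is at least $1/2$, by (\ref{point}), monotonicity, and $\E f_v(S_i)\le4\bar f_v=O(s)$. Hence
\[
sn_u/8\le G(3/4)\le4\sum_{v\text{ at }u}m_v\bar f_v .
\]
Summing over bad $u$ and using (\ref{deficit}) gives $\sum_{u\text{ bad}}n_u=O(n/\sqrt k)$.

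\emph{Step 4: Edges and triangles are consistent.}
Fix a set $A$ of two or three good positions, and let $W'\subseteq[n]\setminus A$ have density $s/2$. For a set $S$ of slots in $A$, put $\|S\|=\sum_{v\in S}m_v$ and, as in matroid duality,
\[
\rk(S)=\|S\|-\E[\nu(S\cup W')-\nu(W')].
\]
This function is nondecreasing and submodular. Write $\rk(S|S')=\rk(S\cup S')-\rk(S')$ and $\rk(S;S')=\rk(S)-\rk(S|S')$. The latter is symmetric, and submodularity gives
\begin{equation}\label{common}
\rk(S)\le\rk(S|S')+\rk(S|S'')+\rk(S';S'').
\end{equation}
Let $S_{iu}$ be the set of slots $v$ at $i$ with $u\in\Gamma_v$, and let $\approx$ denote equality up to $O(\epsilon)$. Replacing $W$ by $W'$ in (\ref{point}) costs $O(s)$. Thus, for distinct $i,u\in A$,
\begin{equation}\label{ranks}
\rk(S)\approx\|S\|\ \text{ for $S$ at $i$},\qquad
\rk(i;u)\approx\|S_{iu}\|,\qquad
\rk(S_{iu}|u)\approx0 .
\end{equation}
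The first two follow by summing (\ref{point}) over the slots at $i$, noting that $\|S\|-\rk(S)$ is nondecreasing. For the third, use for each $v\in S_{iu}$ the ordering that begins with its label, which gives $\rk(v|u)\approx0$.

By symmetry, the integers $\|S_{iu}\|$ and $\|S_{ui}\|$ are equal for large $k$. Since the weights are distinct powers of two, $S_{iu}$ and $S_{ui}$ carry the same labels. So $i$ points to $u$ exactly when $u$ points to $i$, and both then use the same two-element label. Join all such pairs of good positions by an edge with that label. The maximum degree is at most $q$.

Now let $A=\{i,u,w\}$, and let $v$ be a slot at $i$ with $\Gamma_v=\{u,w\}$. Apply (\ref{common}) to $S=S_{ui}\cup v$, $S'=u$, $S''=i$. By (\ref{ranks}), it gives $\rk(S_{ui}\cup v)\le\rk(S_{ui})+O(\epsilon)$, that is, $\rk(v|S_{ui})\approx0$. The same argument with $w$ in place of $i$ gives $\rk(v|S_{uw})\approx0$. A third use of (\ref{common}) yields
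\[
m_v\le\rk(S_{ui};S_{uw})+O(\epsilon)=\|S_{ui}\cap S_{uw}\|+O(\epsilon).
\]
Thus $u$ has a slot $v'$ with $\Gamma_{v'}=\{i,w\}$. There is only one such slot, so $m_{v'}\ge m_v$. Exchanging $i$ and $u$ gives equality. Hence $u$ and $w$ are adjacent, and $v,v'$ have the same label.

It remains to check the colors. Write $a=a_i$, $u=i(c)$ and $w=i(c')$. The edge $iu$ has label $\{a,c\}$, so $a_u\in\{a,c\}$. Suppose that $a_u=a$. Since $v'$ has label $\{a,c,c'\}$, we get $i=u(c)$ and $w=u(c')$. The edges $iw$ and $uw$ then both have label $\{a,c'\}$, which is impossible at $w$. Hence $a_u=c$.

Every non-root color of a pattern lies in an active triangle. Therefore each good position $i$ that points only to good positions conforms to $\kappa_i$. Steps 1 and 3 bound the number of other positions.
\end{IEEEproof}

\begin{proposition}\label{no}
Suppose that the machine does not halt, and that $k$ exceeds a bound computable from $q,\lambda,\delta$. Then, for every $n$ and all independent inputs to (\ref{channel}),
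\[
\frac\Phi n\le\lambda r_1+r_2-\frac1{ks}+O(1).
\]
\end{proposition}
\begin{IEEEproof}
Conditioning on $\kappa^n$ preserves the independence of the inputs and lowers $\Phi$, on average, by at most $n\log|\K|=O(n)$. We may therefore fix $\kappa^n$. Let $\nu_t$ be the function (\ref{nu}) for the law of $b^n$ given $t^n$, and put
\[
\Delta=[n(q+L)N-H(V^n)]+[nqN-H(V'^n)].
\]
Both brackets are nonnegative. The three terms of (\ref{phi}) satisfy
\begin{align*}
H(Y_1^n)&\stackrel{(a)}{\le}H(V^n)+H(V'^n)+n+mL(n-\E|U|)+n\ell,\\
H(X_2^n|X_1^nY_1^n)&\stackrel{(b)}{\le}\sum_iP_{\kappa_i}+L\,\E\nu_t(F),\\
I(X_1^n;Y_1^n)\le I(X_1^n;Y_1^n|t^n)&\stackrel{(c)}{\le}H(V^n)+n+n\ell-L\,\E[\nu_t(U)-\nu_t(F)].
\end{align*}
Step $(a)$ counts the output bits. Step $(b)$ holds because $(X_1^n,Y_1^n)$ determines $t^n$, the coins and $b_{F^c}$, while $b^n$ is independent of $X_1^n$ given $t^n$. For $(c)$, the same independence shows that the first four components of (\ref{channel}) carry at most $H(V^n)+n$ bits about $X_1^n$. The last component has $n\ell$ bits. Its entropy given $X_1^n$, $t^n$ and the other components is $H(b_{F^c}|b_{U^c}X_1^nt^n)=L\,\E[\nu_t(U)-\nu_t(F)]$. Combining the three bounds,
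\begin{equation}\label{bound}
\begin{split}
\Phi\le{}&n(\lambda r_1+qN+\lambda)-\Delta+\sum_iP_{\kappa_i}+mL(n-\E|U|)\\
&+L\,\E[\lambda\nu_t(F)-(\lambda-1)\nu_t(U)].
\end{split}
\end{equation}

We next alter a few coins so that Lemma~\ref{rigid} applies. Use Lemma~\ref{coins} at each position, with the blocks appearing in $V_i$ and $V_i'$ as substrings. Subadditivity of entropy gives
\begin{equation}\label{local}
\sum_i\E\,d_{\rm TV}(P_{Z_i|t^n},\pi)\le n/L+2\Delta/N .
\end{equation}
Put $\xi_i=x_{i,a_i}$. Its tail appears in $V_i$, so $H(\xi^n)\ge nLN-\Delta$, and
\[
\sum_i\left[1-\frac{H(\xi_i|\xi^{i-1})}{(q+L)N}\right]\le\frac{nq}L+\frac\Delta N .
\]
Apply Lemma~\ref{coins} again, conditionally on $\xi^{i-1}$. Take every $x_c=x_c'=\xi_i$, every $t_c=t_{i,a_i}$, and block $a_i$ of $t_{i,a_i}$ as $t_c'$. This gives
\begin{equation}\label{global}
\sum_i\E\left|\Pr\{Z_{i,a_i}=1|\xi^{i-1},t^n\}-s\right|=O(n/L+\Delta/N).
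\end{equation}

For $i=1,\ldots,n$, use a maximal coupling with fresh randomness to replace $Z_{i,a_i}$ by a bit that is Bernoulli$(s)$ given $(\xi^{i-1},t^n)$. The earlier new bits depend only on $(\xi^{i-1},t^n)$ and the earlier randomness. The new root coins are therefore independent given $t^n$. Then alter the other coins at each position by a maximal coupling, given $t^n$ and the new root coin, so that $Z_i$ has law $\pi$ given $t^n$.

By (\ref{local}) and (\ref{global}), the expected number of altered positions is $O(n/L+\Delta/N)$. Each changes the quantities under the expectations in (\ref{bound}) by a total of $O(L)$. Since $N\ge L^2$, the overall change is $O(n+\Delta/L)$. For large $k$, the part involving $\Delta$ is absorbed by the term $-\Delta$.

Choose $k$ so that the fraction $O(1/\sqrt k)$ in Lemma~\ref{rigid} is less than $\delta$. By part 2 of Lemma~\ref{graphs}, inequality (\ref{near}) then fails for the altered coins, for every value of $t^n$. Since $P_\kappa+s^2L\mu_\kappa=s^2Lm$, we obtain
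\[
\Phi/n\le\lambda r_1+qN+(1-s)mL+s^2Lm-s^2L/k+O(1).
\]
This is the claim, because $s^2L=1/s$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{threshold}, part 2]
Given a Turing machine, choose $k$ large enough for Proposition~\ref{no}, and so that $1/(ks)$ exceeds $2c_0$ plus the $O(1)$ terms of both propositions. Compute the table of (\ref{channel}). If the machine halts, then $C_\lambda\ge\lambda r_1+r_2-O(1)$. Otherwise, (\ref{fano}) gives $C_\lambda\le\lambda r_1+r_2-1/(ks)+O(1)$. An estimate of $C_\lambda$ to within $c_0$ would therefore decide the halting problem.
\end{IEEEproof}

\textit{Remark 2:} Fix a rational $\lambda>1$. Any inner or outer bound whose weighted sum rate can be evaluated by an algorithm has an unbounded gap to $C_\lambda$ on the channels (\ref{clean}). This applies to the broadcast channel outer bound of \cite{ZC}. It also applies to the $n$-letter Han--Kobayashi region, for any $n$ that is fixed or computable from the channel.

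\section{The DMIC with Mixed Interference and the Mutual Information Condition}\label{other}
\begin{definition}[\cite{ZC}]
A DMIC has \emph{mixed interference} if $X_2-(X_1,Y_2)-Y_1$ is a Markov chain and $I(X_1;Y_1|X_2)\le I(X_1;Y_2|X_2)$ for all product input distributions.
\end{definition}

\begin{corollary}
For every rational $\lambda>1$, no algorithm approximates $C_\lambda$ to within a fixed number of bits on all deterministic DMICs that have mixed interference and are degraded in the sense that $(X_1,X_2)-Y_2-Y_1$ is a Markov chain.
\end{corollary}
\begin{IEEEproof}
In (\ref{clean}), replace $Y_2$ by $(X_1,X_2)$. The new channel has all the stated properties. Its capacity region is unchanged, since $X_1^n$ is independent of the message and codeword of user 2.
\end{IEEEproof}

Zhu and Chen asked whether their sum capacity formula holds for every DMZIC with
\begin{equation}\label{mi}
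I(X_2;Y_1|X_1)\le I(X_2;Y_2)\quad\text{for all }p(x_1)p(x_2).
\end{equation}
The next theorem rules out that formula and every other computable one.

\begin{theorem}
For every $c_0>0$, no algorithm approximates the sum capacity to within $c_0$ bits on all DMZICs that have rational transition probabilities and satisfy (\ref{mi}).
\end{theorem}
\begin{IEEEproof}
Start from (\ref{channel}) with $\lambda=2$. Choose a rational $\theta\in(0,1)$ with $\theta\log|\mathcal Y_1|\le1$, and an integer $\ell'$ with $|\mathcal X_2|^22^{-\ell'}\le\theta$. The new input of user 2 is $\tilde X_2=(X_2,e')$, where $e'$ has $\ell'$ bits. Receiver 1 gets $\tilde Y_1$, which is $Y_1$ erased with probability $\theta$. Receiver 2 gets $\tilde Y_2=(h,h(\tilde X_2))$, where $h$ is a uniformly random function into $\{0,1\}^{r_2+\ell'}$, drawn afresh at each use.

We first verify (\ref{mi}). Clearly $I(\tilde X_2;\tilde Y_1|X_1)\le(1-\theta)H(X_2)$. If $e'$ is a function of $X_2$, then $h$ is injective on the support of $\tilde X_2$ with probability at least $1-\theta$. In that case $I(\tilde X_2;\tilde Y_2)\ge(1-\theta)H(X_2)$. Every input law is a mixture of such laws with the same marginal for $X_2$, so concavity of mutual information gives the general case.

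Suppose that the machine halts. Use the inputs and the variable $Q$ of Proposition~\ref{yes}, with $e'^n$ independent and uniform. The terms of (\ref{hk}) are bounded as follows.
\begin{itemize}
\item The erasures lower each term involving $Y_1^n$ by at most $H(Y_1^n|\tilde Y_1^n)\le n$.
\item The strings $(V_i',b_i,e_i')$ are independent and uniform, with at least $r_2+\ell'$ bits each. Two independent copies of $\tilde X_2^n$ thus agree on a set $A$ of positions with probability at most $2^{-|A|(r_2+\ell')}$. Summing over $A$, their images under the same functions $h^n$ coincide with probability at most $2^n2^{-n(r_2+\ell')}$. Shannon entropy is at least collision entropy, so $I(\tilde X_2^n;\tilde Y_2^n)\ge n(r_2+\ell'-1)$.
\item Given $Q$, the letter $\tilde X_{2i}$ has at most $2^{2mL+\ell'}\le2^{r_2+\ell'}$ values. On average, at most two of them agree with $\tilde Y_{2i}$. Hence $I(\tilde X_2^n;\tilde Y_2^n|Q)\ge H(X_2^n|Q)+n(\ell'-1)$.
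\end{itemize}
Removing the patterns outside $\K$ as before, we find that the sum capacity is at least $r_1+r_2+\ell'-O(1)$.

Suppose that the machine does not halt. The length of $h(\tilde X_2)$ gives $R_2\le r_2+\ell'$. Since $I(\tilde X_2^n;\tilde Y_2^n)\le H(X_2^n)+n\ell'$, Proposition~\ref{no} and (\ref{fano}) give
\[
2R_1+R_2\le2r_1+r_2+\ell'-\frac1{ks}+O(1).
\]
Adding the two bounds shows that the sum capacity is at most $r_1+r_2+\ell'-1/(2ks)+O(1)$. For large $k$, an estimate to within $c_0$ separates the two cases.
\end{IEEEproof}

\section{Conclusion}\label{end}
On the class of DMZICs with weak interference, the weighted sum capacity is single-letter for $\lambda\le1$ and cannot be approximated by an algorithm for any rational $\lambda>1$. The sum capacity theorem of Zhu and Chen therefore cannot be extended, on the whole class, to a larger weight. Nor does it have a computable counterpart under the mutual information condition.

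The channels constructed here have very large alphabets, and the theorems concern algorithms for the entire class. They do not exhibit a single channel whose weighted sum capacity is a noncomputable number. They also leave open the capacity regions of binary and of scalar Gaussian Z-interference channels.

\end{document}
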